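# Optimal acceleration of mixed-integer linearization for convex objectives: the exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many first-order evaluations of a smooth convex objective are needed to reach an approximate critical point over a known bounded set with polyhedral and integrality constraints. Criticality is measured on trust regions that localize only the real-valued variables, in a polyhedral norm within a factor two of the Euclidean one. Let $L$ be the Lipschitz constant of the gradient, $D$ the diameter, and $\varepsilon$ the tolerance per unit radius. With $m$ binary variables and unrestricted continuous dimension, the randomized complexity is
$$\Theta\big(2^{2m/5}\sqrt{LD/\varepsilon}\,\big),$$
provided that $2^m\le (LD/\varepsilon)^{5/2}$ and that $m$ and $LD/\varepsilon$ exceed absolute constants. The bound is attained by a method whose mixed-integer subproblems are all linear. Randomization is essential: if moreover $2^m\le(LD/\varepsilon)^{3/4}$, every deterministic method needs $\Omega(2^{2m/3}\sqrt{LD/\varepsilon})$ evaluations.

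**AMS MSC.** 65K05, 90C11, 90C25, 90C60.

## 1 Introduction

Local methods for mixed-integer nonlinear optimization give up global optimality in exchange for a lower cost. This paper quantifies that cost. We consider the problem class of De Marchi [1],
$$
\text{minimize}\quad f(x):=f_1(u)+\langle f_2,z\rangle\qquad\text{over}\quad x=(u,z)\in\mathcal X:=\bar{\mathcal X}\cap(\mathbb R^d\times\mathbb Z^m),\tag{P}
$$
where $\bar{\mathcal X}$ is a convex polyhedron and $\mathcal X\neq\emptyset$.

The method of [1] solves a sequence of mixed-integer linear programs (MILPs), with a trust region on $u$ and none on $z$. That work reports slow convergence in the tail, observes that optimizing with $z$ fixed can help, and lists acceleration as a direction for research. We ask how much acceleration is possible, and how the answer depends on the integer variables.

Writing $\|\cdot\|$ for the Euclidean norm, we assume the following unless stated otherwise.

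- **(A1)** The function $f_1:\mathbb R^d\to\mathbb R$ is convex and $\nabla f_1$ is $L$-Lipschitz.
- **(A2)** Any two feasible points satisfy $\|u-u'\|\le D$.
- **(A3)** All feasible values of $z$ lie in a known set $\mathcal Z$ of $K$ *configurations*. For binary variables, $K=2^m$.

Given a tolerance $\varepsilon\in(0,LD]$, we abbreviate
$$S:=\sqrt{LD/\varepsilon}.$$

**Related Work.** Without integer variables, a subgradient of norm at most $\varepsilon$ can be reached with $O(S)$ evaluations [3]; see also [4]. With integer variables there are two immediate options. Applying such a method to every configuration costs $O(KS)$. Linearization with a fixed radius has a bound of order $\varepsilon^{-2}$, which is the optimal order for general nonconvex functions [5].

Asymptotic results for linearization and Lagrangian methods are given in [1, 2], and for complementarity constraints in [6, 7]. Random selection of convex pieces is analyzed, again asymptotically, in [8]. The closest complexity results known to us concern *global* solutions of nonsmooth convex mixed-integer problems, for which deterministic lower bounds carry the full factor $2^m$ [9].

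Several of our tools have precedents.

- Sampling before descending, and hiding a descent path, go back to Aldous's work on discrete local search [10]; see [11] for smooth functions.
- We exclude revisits through the inequality underlying Ekeland's principle [12]. Hollender and Zampetakis [13] use this inequality with slowly increasing slopes, as we do.
- Bisection on a proximal parameter appears in [14].
- Our lower bound uses smoothed maxima of affine functions [15] with random hidden directions [16].

**Contributions and Outline.** Section 2 defines the criticality notion and the complexity model. For $K=2^m$, $m\ge10$ and $LD/\varepsilon\ge10^9$, we prove the following bounds on the number of evaluations. All implied constants are absolute.

| methods | range | lower bound | upper bound |
|---|---|---|---|
| randomized | $K\le S^5$ | $\Omega(K^{2/5}S)$ | $O(K^{2/5}S)$ |
| deterministic | $K\le S^{3/2}$ | $\Omega(K^{2/3}S)$ | $O(K^{3/4}S\log^2K)$ |

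Thus the accelerated order $\varepsilon^{-1/2}$ survives integrality, and in the stated range each binary variable multiplies the optimal randomized cost by $2^{2/5}$. Section 3 presents the method and the upper bounds (Theorem 3.5), with an extension to weakly convex objectives. Section 4 proves the lower bounds (Theorem 4.5). They apply even to methods that know $\mathcal X$ completely, have unlimited computing power, and evaluate at infeasible points.

## 2 Approach and Optimality Concepts

### 2.1 Criticality and complexity

As in [1], $\|x\|_{\rm PL}$ denotes a polyhedral norm of the real-valued part of $x=(u,z)$, and $\mathbb B_{\rm PL}(x,\Delta)$ is the associated closed ball, in which $z$ is free. To obtain bounds independent of $d$, we fix in each dimension such a norm with
$$\|u\|\le\|x\|_{\rm PL}\le2\|u\|.\tag{1}$$
One can be described with $O(d)$ linear inequalities and auxiliary variables [17], so trust region subproblems remain MILPs. Theorem 3.5 uses only the left inequality in (1) and therefore also covers the $\ell_1$-norm. Theorem 4.5 uses only the right one and therefore also covers the $\ell_\infty$-norm.

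The criticality measure of [1] is
$$\Psi(x;\Delta):=\max\{\langle\nabla f(x),x-w\rangle \mid w\in\mathcal X\cap\mathbb B_{\rm PL}(x,\Delta)\}.$$
If $z$ is optimal for the given $u$, then $\Psi(x;\Delta)\to0$ as $\Delta\to0$, however poor $u$ may be. A complexity statement therefore requires dividing by the radius, as suggested in the final remarks of [1].

**Definition 2.1.** A point $x\in\mathcal X$ is *$\varepsilon$-critical at radius* $\Delta>0$ if $\Psi(x;\Delta)\le\varepsilon\Delta$.

Our method attains this property at $\Delta=\varepsilon/L$. The lower bounds hold even if a method may choose any $\Delta\in(0,D/6]$.

A *method* is given $\mathcal X,\mathcal Z,f_2,L,D,\varepsilon$. It learns about $f_1$ through *evaluations*, each returning $f_1(u)$ and $\nabla f_1(u)$ at a chosen $u\in\mathbb R^d$. Its cost is the worst-case expected number of evaluations, with no restriction on $d$ or on the number of constraints. A randomized method must succeed with probability at least $1/2$ on every instance.

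### 2.2 From enumeration to sampling

For $z\in\mathcal Z$, define the *fiber* $P_z:=\{u\mid (u,z)\in\mathcal X\}$ and its optimal value
$$\varphi(z):=\min_{u\in P_z}f(u,z),$$
with $\varphi(z)=+\infty$ if the fiber is empty.

The following heuristic explains the exponent. Suppose that descent passes through $n$ fibers, spending $S$ evaluations and gaining $\varepsilon D$ in each. About $K/n$ random configurations suffice to meet one of the later fibers. Recognizing it requires only accuracy $n\varepsilon D$, which an accelerated method reaches in $S/\sqrt n$ evaluations. The two costs balance when
$$nS=\frac Kn\cdot\frac S{\sqrt n},\qquad\text{that is,}\qquad n=K^{2/5}.$$

A proof must also handle fibers that are visited repeatedly, and long sequences of fibers that each yield a small gain. We control the former through the slope of the refinement steps, and the latter by sampling at several accuracies.

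## 3 Accelerated mixed-integer linearization method

### 3.1 Algorithm

We use one result from convex optimization, namely the guarantee for FISTA followed by FISTA-G.

**Lemma 3.1** (Lee, Park and Ryu [3])**.** *There is an absolute constant $C_0$ with the following property. Let $H$ be the sum of a convex function with $L'$-Lipschitz gradient and the indicator of a closed convex set, and let $u^\star$ minimize $H$. From any $u_0$ and for any integer $\nu\ge1$, using $O(\nu)$ gradients and projections, one can compute $v$ with*
$$\operatorname{dist}(0,\partial H(v))\le C_0L'\|u_0-u^\star\|/\nu^2 .$$

By convexity and (A2), a nonempty fiber can therefore be minimized to accuracy $\tau\varepsilon D$ with $O(1+S/\sqrt\tau)$ evaluations. All projections are onto fibers, so they involve no integer variables.

The second ingredient is a refinement step with $z$ fixed. It ends at a point where the slope is at most $\alpha$, after descending with average slope almost $\alpha$.

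**Lemma 3.2** (refinement)**.** *Let $(u_0,z)\in\mathcal X$, $\alpha\in[\varepsilon/6,\varepsilon/4]$ and $\theta\in(0,1/4]$. One can compute $v\in P_z$ such that, with $\delta:=f_1(u_0)-f_1(v)$:*

1. *$f_1(w)\ge f_1(v)-\alpha\|w-v\|$ for all $w\in P_z$;*
2. *$\delta\ge\max\{0,\ (1-\theta)\alpha\|v-u_0\|-\alpha^2/L\}$;*
3. *the number of evaluations is $O\big((1+S\min\{1,\delta/(\varepsilon D)\}^{1/2})\log^2(1/\theta)\big)$.*

*Proof.* Let $F$ be $f_1$ plus the indicator of $P_z$, and put $\eta:=\theta/7$. For $\lambda\ge1/L$, let $p_\lambda$ minimize
$$F_\lambda:=F+\|\cdot-u_0\|^2/(2\lambda),$$
and set $r(\lambda):=\|p_\lambda-u_0\|$. Adding the minimality inequalities for two parameters shows that $r$ is nondecreasing.

Apply Lemma 3.1 to $F_\lambda$ from a point $w$, with $L'=2L$ and $\nu=\lceil2\sqrt{C_0L\lambda}\rceil$. The output has a subgradient of norm at most $\|w-p_\lambda\|/(2\lambda)$. By strong convexity, its distance to $p_\lambda$ is at most half that of $w$. Starting at $u_0$ and restarting, we obtain with $O(\sqrt{L\lambda}\log(1/\eta))$ evaluations a point $v_\lambda$ such that
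$$\operatorname{dist}(0,\partial F_\lambda(v_\lambda))\le\eta r(\lambda)/\lambda,\qquad\|v_\lambda-p_\lambda\|\le\eta r(\lambda).$$

Hence $\mu(\lambda):=\|v_\lambda-u_0\|/\lambda$ lies between $(1-\eta)r(\lambda)/\lambda$ and $(1+\eta)r(\lambda)/\lambda$. Moreover, some $\xi\in\partial F(v_\lambda)$ satisfies $\|\xi+(v_\lambda-u_0)/\lambda\|\le2\eta\mu(\lambda)$. Together with the subgradient inequality, this gives
$$\|\xi\|\le(1+2\eta)\mu(\lambda),\qquad F(u_0)-F(v_\lambda)\ge(1-2\eta)\mu(\lambda)\|v_\lambda-u_0\|.\tag{2}$$

Call $\lambda$ *large* if $(1+2\eta)\mu(\lambda)\le\alpha$. In that case $v_\lambda$ satisfies assertion 1. Every $\lambda\ge2D/\alpha$ is large. Try $\lambda=1/L,2/L,4/L,\dots$ until a large value is found.

If $1/L$ is large, return $v=v_{1/L}$. Then $\|v-u_0\|\le\alpha/L$ and $\delta\ge0$, so all assertions hold.

Otherwise we have a bracket $[\lambda_-,\lambda_+]$ in which only the right endpoint is large. Bisect, preserving this property, until $\lambda_+\le(1+\eta)\lambda_-$, and return $v=v_{\lambda_+}$. By monotonicity of $r$,
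$$\mu(\lambda_+)\ge\frac{1-\eta}{(1+\eta)^2}\,\mu(\lambda_-)\ge(1-5\eta)\alpha .$$
With (2), this proves assertion 2 and also $\delta\ge\alpha^2\lambda_+/2$. Thus $\lambda_+\le\min\{2\delta/\alpha^2,4D/\alpha\}$. Every parameter tried is at most $2\lambda_+$, the costs of the doubling phase grow geometrically, and there are $O(\log(1/\eta))$ bisections. Assertion 3 follows. ∎

---

**Algorithm 3.1: Accelerated mixed-integer linearization for (P)**

**Input:** $x^{\rm in}\in\mathcal X$ and $\varepsilon\in(0,LD]$.

**Data:** $\Delta=\varepsilon/L$, $\quad\tau_i=4^{-i}K^{2/5}$, $\quad\omega_i=\lceil3^{-i}K^{3/5}\rceil$, $\quad\alpha_j=\dfrac{\varepsilon j}{4(j+1)}$.

1. For each integer $i\ge0$ with $3^i\le K^{3/5}$, draw $\omega_i$ independent uniform configurations. Minimize each of their nonempty fibers to accuracy $\tau_i\varepsilon D$.
2. Let $x^0$ be the best of these points and $x^{\rm in}$. Set $j\gets2$ and $f_{\rm ref}\gets f(x^0)$.
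3. For $k=0,1,2,\dots$:
   - (a) Compute $\tilde x=(\tilde u,z^{k+1})$ minimizing $\langle\nabla f(x^k),\cdot\rangle$ over $\mathcal X\cap\mathbb B_{\rm PL}(x^k,\Delta)$.
   - (b) If $\langle\nabla f(x^k),x^k-\tilde x\rangle\le\varepsilon\Delta$, return $x^k$.
   - (c) Refine $\tilde x$ by Lemma 3.2, with $\alpha=\alpha_j$ and $\theta=j^{-2}$, to obtain $x^{k+1}=(u^{k+1},z^{k+1})$.
   - (d) If $f(x^{k+1})\le f_{\rm ref}-\varepsilon D$, set $f_{\rm ref}\gets f(x^{k+1})$ and $j\gets2$. Otherwise set $j\gets j+1$.

---

Step 3(a) is the subproblem of [1].

### 3.2 Complexity analysis

An iteration that reaches Step 3(c) is a *visit* to $z^{k+1}$. The resets in Step 3(d) divide the visits into *rounds*, numbered $e=0,1,\dots$. We write
$$\delta_k:=\frac{f(x^k)-f(x^{k+1})}{\varepsilon D}.$$

**Lemma 3.3** (descent behavior)**.** *Every visit has $\delta_k>1/(2S^2)$. A visit with counter $j$ costs*
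$$O\big(S\min\{1,\delta_k\}^{1/2}\log^2j\big)\tag{3}$$
*evaluations. Each configuration is visited at most once per round and at most twice in total.*

*Proof.* Since $f$ is linear in $z$ and $\|\tilde u-u^k\|\le\Delta$,
$$f(x^k)-f(\tilde x)>\varepsilon\Delta-L\Delta^2/2=\varepsilon\Delta/2 .$$
The refinement does not increase $f$. This gives the bound on $\delta_k$, and (3) follows from Lemma 3.2.

We have $(1-j^{-2})\alpha_j=\alpha_{j-1}$ and $\alpha_{j-1}\Delta+\alpha_j^2/L<\varepsilon\Delta/2$. Assertion 2 of Lemma 3.2 and the triangle inequality therefore yield
$$f(x^k)-f(x^{k+1})>\alpha_{j-1}\|u^{k+1}-u^k\|.\tag{4}$$

Suppose a visit with counter $j$ produces $x^a$, and a later visit in the same round produces $x^b$. The visits leading from $x^a$ to $x^b$ have counters at least $j+1$. Summing (4) gives
$$f(x^a)-f(x^b)>\alpha_j\|u^a-u^b\|.$$
If $z^a=z^b$, this contradicts assertion 1 of Lemma 3.2.

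The same assertion gives $\varphi(z^a)\ge f(x^a)-\varepsilon D/4$. If $x^a$ is produced in round $e$, all points produced after round $e+1$ have values below $f(x^a)-\varepsilon D$. None of them has configuration $z^a$. ∎

For $\tau\ge0$, let $M(\tau)$ be the number of configurations with $\varphi(z)<f(x^0)-\tau\varepsilon D$.

**Lemma 3.4** (sampling)**.** *Step 1 costs $O(K^{2/5}S+K^{3/5})$ evaluations, and*
$$\mathbb E\,M(\tau_i)\le3^iK^{2/5}\qquad\text{for every integer } i\ge0.$$

*Proof.* The cost is of order
$$\sum_i3^{-i}K^{3/5}\big(1+2^iK^{-1/5}S\big),$$
which gives the first claim.

If $3^i>K^{3/5}$, the second claim follows from $M\le K$. Otherwise, every configuration counted by $M(\tau_i)$ has a strictly smaller value of $\varphi$ than all $\omega_i$ samples of level $i$. For the configuration in position $l$ of an ordering by increasing $\varphi$, this event has probability at most $(1-l/K)^{\omega_i}$. Summing over $l$ gives at most $K/(\omega_i+1)$. ∎

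**Theorem 3.5.** *Under (A1)–(A3), Algorithm 3.1 always returns a point $x$ that is $\varepsilon$-critical at radius $\varepsilon/L$ and satisfies $f(x)\le f(x^{\rm in})$. It solves at most $2K+1$ MILPs, and its expected number of evaluations is*
$$O\big(K^{2/5}S+K^{3/5}\big).$$
*This is $O(K^{2/5}S)$ whenever $K\le S^5$.*

*Proof.* By Lemmas 3.3 and 3.4, it remains to bound the expected cost of the visits by $O(K^{2/5}S)$. Let $n_e$ be the number of visits in round $e$.

*Rounds $e\ge1$.* Within a round, $\sum_k\min\{1,\delta_k\}\le2$. By (3) and Cauchy–Schwarz, round $e$ costs
$$O\big(S\sqrt{n_e}\log^2(n_e+1)\big)=O\big(Sn_e^{5/9}\big).$$
Round $e$ starts at a value at most $f(x^0)-e\varepsilon D$. Hence Lemma 3.3 gives
$$\sum_{e\ge\tau}n_e\le2M(\tau)\qquad\text{for all }\tau\ge0.$$
In particular, the rounds with $e\ge\tau_0$ have expected cost $O(K^{2/5}S)$.

For each $i\ge0$, fewer than $\tau_i$ positive integers $e$ satisfy $\tau_{i+1}\le e<\tau_i$. The inequalities of Hölder and Jensen give
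$$\mathbb E\sum_{\tau_{i+1}\le e<\tau_i}n_e^{5/9}\le\big(2\,\mathbb EM(\tau_{i+1})\big)^{5/9}\tau_i^{4/9}\le6^{5/9}K^{2/5}\Big(\frac{3^5}{4^4}\Big)^{i/9}.$$
Since $3^5<4^4$, the sum over $i$ is $O(K^{2/5})$.

*Round $0$.* All counters are at most $K+1$, so the last visit costs $O(S\log^2(K+1))$. Every other visit has *depth* $(f(x^0)-f(x^{k+1}))/(\varepsilon D)$ in $(0,1)$.

Group these visits by the interval $(\tau_{i+1},\tau_i]$ containing their depth. Group $i$ has at most $M(\tau_{i+1})$ visits, whose $\delta_k$ sum to at most $\tau_i$. Over this group,
$$\mathbb E\sum_k\sqrt{\delta_k}\le\sqrt{\tau_i\,\mathbb EM(\tau_{i+1})}\le\sqrt3\,K^{2/5}(3/4)^{i/2}.$$
The group is empty unless $4^{i+1}>K^{2/5}$. The sum over such $i$ is $O(K^{2/5-\gamma})$, where $\gamma=(1-\log_43)/5>0$. This absorbs the factor $\log^2(K+1)$ in (3). ∎

**Corollary 3.6** (deterministic variant)**.** *Under (A1)–(A3), a deterministic method reaches an $\varepsilon$-critical point at radius $\varepsilon/L$ with $O(K+K^{3/4}S\log^2(K+1))$ evaluations.*

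*Proof.* In Step 1, minimize every nonempty fiber to accuracy $\sqrt K\varepsilon D$, at cost $O(K+K^{3/4}S)$. Then $\sum_k\delta_k\le\sqrt K$ over at most $2K$ visits. Apply (3) and Cauchy–Schwarz. ∎

A standard proximal outer loop, as in [18], extends the method to nonconvex objectives.

**Corollary 3.7** (weak convexity)**.** *Assume (A3), that $\nabla f_1$ is $L$-Lipschitz, and that $f_1+\frac\rho2\|\cdot\|^2$ is convex for a known $\rho\in(0,L]$. Suppose that $V:=f(x^{\rm in})-\inf_{\mathcal X}f<\infty$. Then an $\varepsilon$-critical point at radius $\varepsilon/(4L)$ can be found with an expected number of evaluations*
$$O\Big(\big(K^{2/5}\sqrt{L/\rho}+K^{3/5}\big)\big(1+\rho V/\varepsilon^2\big)\Big).$$

*Proof.* From the current point $\bar x$, apply Theorem 3.5 to $f+\frac\rho2\|u-\bar u\|^2$ over $\mathcal X\cap\mathbb B_{\rm PL}(\bar x,\varepsilon/\rho)$. Use the parameters $2L$, $2\varepsilon/\rho$, $\varepsilon/2$ in place of $L,D,\varepsilon$, so that $\Delta=\varepsilon/(4L)$. Let $x$ be the output.

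If $\|x-\bar x\|_{\rm PL}\le\varepsilon/(2\rho)$, the added constraint holds throughout $\mathbb B_{\rm PL}(x,\Delta)$, and the added gradient has norm at most $\varepsilon/2$. Hence $\Psi(x;\Delta)\le\varepsilon\Delta$.

Otherwise (1) gives $\|u-\bar u\|>\varepsilon/(4\rho)$, so $f(x)\le f(\bar x)-\varepsilon^2/(32\rho)$. We then repeat from $x$, which happens at most $32\rho V/\varepsilon^2$ times. ∎

## 4 Worst-Case Examples

We construct instances whose critical points lie at the end of a hidden route through the fibers. Each fiber carries three kinds of terms:

- a *lock*, which conceals whether the fiber is on the route;
- a *chain*, which takes many evaluations to work through;
- a *pointer*, which leads to the next fiber and opens its lock.

Fibers off the route point back to its beginning. All these terms are combined into one smooth convex function.

### 4.1 Construction

Fix positive integers $c,B,J$ such that $J\le c$, $n:=BJ$ satisfies $5\le n\le c^2$, and $n\le K=2^m$. Set
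$$R:=10^6c^2,\qquad q:=\lfloor c/\sqrt n\rfloor\ge1,\qquad\Gamma:=3000n,\qquad\Gamma_0:=600J,$$
$$G_1:=1000n\sqrt q,\qquad G_2:=11\sqrt c .$$

**Feasible set.** Partition $\{0,1\}^m$ into $B$ *layers*, each of size at least $W:=\lfloor K/B\rfloor$. Let $h_i\in\{1,\dots,B\}$ be the layer of configuration $i$.

The real variables are $u=(p,s,y)$. Here $p\in\mathbb R^K$ is indexed by configurations, $s\in\mathbb R^B$ is indexed by layers, and $y$ consists of $K(q+c)$ blocks of a dimension $N$ chosen later. We write $e_i,e_h$ for coordinate vectors and put $s_0:=0$.

Let $Y$ be a polytope lying between the balls of radii $2R$ and $3R$ about the origin. Impose $z\in\{0,1\}^m$ and
$$0\le p\le R,\qquad\textstyle\sum_ip_i=2R,\qquad s\ge0,\qquad\sum_hs_h\le R,\qquad y\in Y,$$
together with, for every configuration $i$,
$$p_i\ge R(1-\|z-i\|_1),\qquad s_h\le R\|z-i\|_1\quad\text{for }h\notin\{h_i-1,h_i\}.$$
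These constraints are linear, because $\|z-i\|_1$ is affine on $[0,1]^m$. In the fiber $P_i$, the last two families reduce to $p_i=R$ and $s_h=0$ for $h\notin\{h_i-1,h_i\}$. The diameter in $u$ is at most $\sqrt{4+2+36}\,R\le7R$.

**Random data.** In each layer, draw independently and uniformly an ordered list of $J$ distinct configurations. Concatenating these lists gives the *route* $i_1,\dots,i_n$. For $i$ on the route, let $k_i\in\{1,\dots,J\}$ be its position within its layer's list. All other configurations are *decoys*.

Put $\sigma(i_j):=i_{j+1}$ for $j<n$, and $\sigma(i):=i_1$ for decoys and for $i=i_n$.

For every $i$, draw independent uniform unit vectors $a_{i,1},\dots,a_{i,q}$ and $b_{i,1},\dots,b_{i,c}$, each in its own block of $y$. All these vectors are orthonormal. Define
$$p_i^\star:=R(e_i+e_{\sigma(i)}),\qquad y_i^\star:=-\frac R{\sqrt q}\sum_{t=1}^q(a_{i,t}+a_{\sigma(i),t})-\frac R{\sqrt c}\sum_{t=1}^cb_{i,t},$$
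so that $\|y_i^\star\|=\sqrt3R$.

**Objective.** Let $A_i:=\Gamma_i(p_i-\frac{15}{16}R)+\beta_i(s)$, where the coefficients and a target $s_i^\star$ are as follows.

| | $\Gamma_i$ | $\beta_i(s)$ | $s_i^\star$ |
|---|---|---|---|
| $i$ on the route | $\Gamma_0$ | $12J(s_{h_i}-R)-12Rk_i$ | $Re_{h_i}$ |
| $i$ a decoy | $\Gamma$ | $15n(s_{h_i-1}+s_{h_i})$ | $0$ |

Configuration $i$ has the following ordered list of $q+c+1$ convex *terms*:
$$
\begin{aligned}
&\text{lock:}&&\Gamma\big(p_i-\tfrac34R\big)+G_1\langle a_{i,t},y\rangle-3tG_1^2,&&t=1,\dots,q,\\
&\text{chain:}&&A_i+10R+G_2\langle b_{i,t},y\rangle-3tG_2^2,&&t=1,\dots,c,\\
&\text{pointer:}&&\pi_i:=A_i+R-p_{\sigma(i)}+\|y-y_i^\star\|.
\end{aligned}
$$
Let $g$ be the maximum of zero and all terms, and let $Q$ be the closed ball of radius $3R$ about the origin. Set $f_2:=0$ and
$$f_1(u):=\min_{w\in Q}\Big\{g(w)+\tfrac12\|w-u\|^2\Big\}-(12J+2)\sum_{h=1}^Bh\,s_h.\tag{5}$$
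This is a Moreau envelope plus a known linear function, so (A1) holds with $L=1$.

We record the estimates needed below. Since $n\le c^2$ and $n\sqrt q\le c^2$, every term is $(R/4)$-Lipschitz. Since $nq^2\le c^2$,
$$5qG_1^2\le5nR\le\Gamma R/8,\qquad5cG_2^2\le R.\tag{6}$$
On $Q$ we have $R-p_{\sigma(i)}\le4R$ and $\|y-y_i^\star\|\le5R$. There, $\beta_i\le24JR$ on the route and $\beta_i\le90nR$ for decoys. Hence
$$\pi_i\le A_i+9R,\qquad A_i+10R\le\Gamma_i\big(p_i-\tfrac78R\big)\qquad\text{on }Q.\tag{7}$$

### 4.2 Location of the critical points

**Lemma 4.1.** *Let $i\ne i_n$ and $u=(p,s,y)\in P_i$. Let $y'$ be the projection of $y$ onto the unit ball about $y_i^\star$. Then $u':=(p_i^\star,s_i^\star,y')$ lies in $P_i\cap P_{\sigma(i)}$, and*
$$f_1(u)-f_1(u')\ge\|u-u'\|/\sqrt2 .$$

*Proof.* Feasibility follows from the definitions, as $y'$ lies on the segment joining $y$ and $y_i^\star$.

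Write $\sigma=\sigma(i)$. Let $\hat f$ be the function obtained from (5) by replacing $g$ with $\pi_i$ and $Q$ with the whole space. Then $\hat f\le f_1$. On $P_i$, up to a constant,
$$\hat f(u)=(R-p_\sigma)+\Big[\beta_i(s)-(12J+2)\sum_hhs_h\Big]+\psi(\|y-y_i^\star\|),$$
where $\psi(r)=r^2/2$ for $r\le1$ and $\psi(r)=r-1/2$ otherwise.

From $u$ to $u'$, the first summand decreases by at least $\|p-p_i^\star\|/\sqrt2$, and the last by $\|y-y'\|$. The bracket decreases by at least $\|s-s_i^\star\|$. For a decoy, this holds because its coefficients on the admissible coordinates are at least $15n-14n\ge1$. On the route, its value at every other vertex of the admissible set of $s$ exceeds that at $s_i^\star$ by at least $2R$, while the distance is at most $\sqrt2R$. Therefore
$$\hat f(u)-\hat f(u')\ge\|u-u'\|/\sqrt2,$$
and it suffices to prove $f_1(u')=\hat f(u')$.

The minimum defining $\hat f(u')$ is attained at
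$$\hat w=\big(p_i^\star-\Gamma_ie_i+e_\sigma,\ \ s_i^\star-\nabla\beta_i,\ \ y_i^\star\big).$$
Its norm is at most $\sqrt6R+R/4$, so $\hat w\in Q$. We show that $g(\hat w)=\pi_i(\hat w)$, where $\pi_i(\hat w)=A_i(\hat w)-1$. At $\hat w$:

- The chain terms of $i$ are at most $A_i(\hat w)-R$.
- The lock terms of $i$ and $\sigma$ are at most $\Gamma(R/4+1)-\Gamma R/3\le0$.
- For $l\notin\{i,\sigma\}$, the coordinate $p_l$ and all blocks of $l$ vanish. By (7), all terms of $l$ are nonpositive.
- The chain and pointer terms of $\sigma$ are at most $A_\sigma(\hat w)+10R$.

It remains to check that $\pi_i(\hat w)\ge\max\{0,A_\sigma(\hat w)+10R\}$.

If $i$ is a decoy, then $5\Gamma_0\le\Gamma\le R/64$ and (7) give
$$\pi_i(\hat w)\ge\frac{\Gamma R}{16}-2\Gamma^2\ge\frac{\Gamma R}{32}\ge\Gamma_0\Big(\frac R8+1\Big)\ge A_\sigma(\hat w)+10R .$$

If $i$ is on the route, then $\Gamma_0^2+144J^2+1\le R$ gives
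$$\pi_i(\hat w)\ge\Gamma_0R/16-12Rk_i-R>0 .$$
Whether $\sigma$ lies in the same layer or in the next, $\beta_\sigma\le-12R(k_i+1)$ at $\hat w$. Hence
$$A_\sigma(\hat w)+10R\le\Gamma_0R/16+\Gamma_0-12Rk_i-2R\le\pi_i(\hat w).\qquad∎$$

**Lemma 4.2.** *If $x=(u,i)\in\mathcal X$ and $i\notin\{i_{n-1},i_n\}$, then $\Psi(x;\Delta)>\Delta/3$ for all $\Delta\in(0,2R]$.*

*Proof.* Apply Lemma 4.1 in $P_i$ and then in $P_{\sigma(i)}$. This gives a feasible path of two segments starting at $u$. The second segment has length at least $R$, because $\sigma(\sigma(i))\ne i$.

By convexity on each segment, the point $w$ at arclength $\Delta/2$ satisfies
$$f_1(u)-f_1(w)\ge\Delta/(2\sqrt2)>\Delta/3.$$
By (1), $w$ together with its configuration lies in $\mathbb B_{\rm PL}(x,\Delta)$. Convexity gives $\Psi(x;\Delta)\ge f_1(u)-f_1(w)$. ∎

### 4.3 Information revealed by an evaluation

Consider a method that makes at most $T$ evaluations, with its random choices fixed. We run it against a simulated oracle that reveals the random data gradually.

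The oracle keeps a counter $\kappa_i$ for each configuration, meaning that the first $\kappa_i$ terms of $i$ and all data in them are *revealed*. To *name* a configuration means to announce it and raise its counter to at least $q$. Initially $i_1$ is named and all other counters are zero.

A query $u$ *touches* $i$ if the coordinate $p_i$ of $\operatorname{proj}_Q(u)$ exceeds $R/2$. Each query touches at most 36 configurations. The oracle processes them in a fixed order:

- It increases $\kappa_i$ by one, unless $\kappa_i=q+c+1$.
- When $\kappa_i$ reaches $q+1$, configuration $i$ is *opened*: $A_i$ is revealed, and with it whether and where $i$ lies on the route.
- When $\kappa_i$ reaches $q+c+1$, the successor $\sigma(i)$ is named.

The oracle then answers using (5), with $g$ replaced by the maximum $\tilde g$ of zero and all revealed terms. Let $\tilde w$ be the corresponding minimizer. The simulated run depends only on revealed data.

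**Lemma 4.3.** *With probability at least $1-32TK(q+c)R^2/N$, all simulated answers are correct for $f_1$.*

*Proof.* Given the revealed data, each unrevealed vector $a$ is uniform on the unit sphere of its block. Thus $\mathbb E\langle a,v\rangle^2\le\|v\|^2/N$ for every $v$ determined by those data. By Markov's inequality and a union bound, with the stated probability both of the following hold at every query:

- $|\langle a,u\rangle|\le\|u\|/(4R)$ for every vector unrevealed before the query;
- $|\langle a,\tilde w\rangle|\le\|\tilde w\|/(4R)\le1$ for every vector unrevealed after it.

Assume this event. Since $g\ge\tilde g$, it suffices to show $g(\tilde w)=\tilde g(\tilde w)$. Then $\tilde w$ also solves the minimization in (5), so both the value and the gradient are correct.

Optimality gives
$$\tilde w=\operatorname{proj}_Q(u-\xi)=\chi(u-\xi)$$
for some $\xi\in\partial\tilde g(\tilde w)$ and $\chi\in(0,1]$, with $\|\xi\|\le R/4$. All terms below are evaluated at $\tilde w$. By (7), the unrevealed chain and pointer terms of any $i$ are at most $\Gamma_i(p_i-\frac78R)$. Its unrevealed lock terms are at most $\Gamma(p_i-\frac34R)$.

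If $i$ is not touched, nonexpansiveness of the projection gives $p_i\le3R/4$. All its unrevealed terms are therefore nonpositive.

Suppose $i$ is touched and still has unrevealed terms. Its last revealed term has an index $t$ within the lock or chain, a weight $G\in\{G_1,G_2\}$, and a vector $a$ that was unrevealed before this query. Since $\|\chi u\|\le4R$, we have $|\chi\langle a,u\rangle|\le1$. Only this term and the pointers depend on the block of $a$, so $\langle a,\xi\rangle\le G$. Consequently $\langle a,\tilde w\rangle\ge-1-G$, and
$$G\langle a,\tilde w\rangle-3tG^2\ge-(3t+2)G^2\ge G-3(t+1)G^2 .$$
Thus this term dominates all later terms of the same kind.

If it is a chain term, (6) shows that it is at least $A_i+9R\ge\pi_i$. If it is a lock term, (6) shows that it is at least $\Gamma(p_i-\frac78R)$. Its maximum with zero is then at least $\Gamma_i(p_i-\frac78R)$, which dominates the chain and pointer terms. ∎

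**Lemma 4.4.** *Let $T=nc/100$, and suppose that $\zeta:=J/(W-J-n^{3/2})$ lies in $(0,1)$. With probability at least $(1-\zeta)^{n^{3/2}}$, the configuration returned in the simulated run is neither $i_{n-1}$ nor $i_n$.*

*Proof.* Call the opening of an unnamed configuration a *probe*. Count the output as one more probe if it has been neither named nor opened. Every probe except this last one takes $q+1>c/\sqrt n$ touches. The number of probes is therefore at most
$$36T\sqrt n/c+1\le n^{3/2}.$$

A probe *hits* if its configuration lies on the route. Before the first hit, the unnamed route elements of each layer are conditionally uniform among its configurations that are neither named nor probed. The next probe thus hits with conditional probability at most $\zeta$. With the stated probability, no probe hits.

In that case the named configurations form an initial segment of the route. Extending this segment by one element requires at least $c+1$ touches of its last element. Its length is therefore at most $1+36T/c\le n-2$. The output is either named or a decoy, which proves the claim. ∎

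**Theorem 4.5.** *Let $m\ge10$, $K=2^m$ and $LD/\varepsilon\ge10^9$. Consider instances of (P) with $m$ binary variables satisfying (A1)–(A3), in unrestricted continuous dimension. To find a point that is $\varepsilon$-critical at some radius $\Delta\in(0,D/6]$:*

1. *every randomized method needs $\Omega\big(\min\{K^{2/5},S^2\}\,S\big)$ evaluations in expectation on some instance;*
2. *every deterministic method needs $\Omega\big(\min\{K^{2/3},S\}\,S\big)$ evaluations on some instance.*

*Proof.* Rescaling $u$ and $f$ preserves $S$, so we may take $L=1$, $\varepsilon=1/3$ and $D=S^2/3$. Put $c:=\lfloor S/5000\rfloor\ge5$. Then $5000c\le S\le6000c$, which gives $7R\le D$ and $D/6\le2R$. The instances of Section 4.1 are therefore admissible. By Lemma 4.2, a successful method must return configuration $i_{n-1}$ or $i_n$.

For assertion 1, choose
$$n:=\min\{\lfloor(K/10)^{2/5}\rfloor,\ c^2\}\ge5,\qquad B:=n,\qquad J:=1.$$
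Then $W\ge10n^{3/2}-1$, so $0<\zeta\le1/(8n^{3/2})$ and the probability in Lemma 4.4 is at least $7/8$. Take $N$ so large that the error probability in Lemma 4.3 is at most $1/16$. Any method stopped after $T=nc/100$ evaluations then succeeds on the random instance with probability at most $3/16$.

Suppose a method had success probability at least $1/2$ and expected cost at most $T/4$ on every instance. By Markov's inequality, it would succeed within $T$ evaluations with probability at least $1/4$, a contradiction.

For assertion 2, choose
$$n:=\min\{\lfloor(K/3)^{2/3}\rfloor,\ c\}\ge5,\qquad B:=1,\qquad J:=n.$$
Then $W=K\ge3n^{3/2}$, so $0<\zeta\le1/3$. The probability in Lemma 4.4 is at least $(2/3)^{n^{3/2}}$, a positive number independent of $N$. For large $N$ it exceeds the error probability in Lemma 4.3. Hence every deterministic method fails to succeed within $T=nc/100$ evaluations on at least one instance. ∎

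Theorem 3.5, Corollary 3.6 and Theorem 4.5 together give the table in Section 1.

## 5 Final remarks

Under the assumptions of Theorem 4.5, the randomized complexity is determined up to constants for $K\le(LD/\varepsilon)^{5/2}$. Across this range it grows from order $(LD/\varepsilon)^{1/2}$ to order $(LD/\varepsilon)^{3/2}$.

We have not determined the complexity for larger $K$, or the deterministic exponent, which lies between $2/3$ and $3/4$ for $K\le(LD/\varepsilon)^{3/4}$. Nor do we claim that the dependence on $K$ in Corollary 3.7 is optimal.

The bounds count evaluations and treat the linear, quadratic and mixed-integer linear subproblems as solvable. The hard instances have many continuous variables and constraints, so structured feasible sets may admit faster methods.
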